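# Constant Communication for Parameter-Free Online Learning over Compressed Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ agents that learn from convex losses on an unbounded domain and exchange compressed messages over a graph of diameter $D$. Ortega and Jafarkhani obtained the regret bound of centralized coin betting, plus $O(\sqrt{NT})$, with a number of messages per round that grows linearly in time. They left constant communication open. We show that $O((D+\log N)/\delta)$ messages per round, where $\delta$ is the compressor quality, give every agent the centralized shifted-exponential bound up to an additive constant. For $\delta\le1/2$, this many messages are necessary on every connected graph. For every smaller budget, down to one message per round, we determine the optimal comparator-adaptive regret up to a constant factor.

## I. Introduction

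A parameter-free online learner competes with every fixed decision $u$ without knowing $\|u\|$ or the horizon. Coin betting achieves this through predictions that can grow exponentially in the accumulated gradient [3].

This growth causes two difficulties in a network. Small differences between the agents' states produce large differences between their predictions. Moreover, a compressor that is accurate only in mean square can make rare errors whose cost is exponential.

In round $t$, agent $n$ predicts $x_{n,t}$ in a Hilbert space $\mathcal H$ and receives a subgradient of its own loss $\ell_{n,t}$. With $\bar\ell_t=N^{-1}\sum_n\ell_{n,t}$, define
$$
R_{n,T}(u)=\sum_{t<T}\big(\bar\ell_t(x_{n,t})-\bar\ell_t(u)\big),\qquad R_T^{\rm net}(u)=\frac1N\sum_nR_{n,T}(u).
$$
Our upper bounds hold for each $R_{n,T}$, and therefore for the network regret $R_T^{\rm net}$.

The main theorem of Ortega and Jafarkhani [1, Theorem 2] states that their algorithm DECO-EF satisfies
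$$
\mathbf E R_T^{\rm net}(u)\le F_T^*(\|u\|)+O\big((1+\varepsilon)\sqrt{NT}\big). \tag{1}
$$
Here $F_T^*$ is the conjugate of the Krichevsky–Trofimov (KT) or shifted-exponential (SE) potential with endowment $\varepsilon$. The algorithm uses $\lceil ct\rceil$ communication substeps in round $t$, hence $\Theta(T^2)$ in total. They name the regime of $O(1)$ substeps per round as the next target.

We prove the following.

- A constant schedule of $O((D+\log N)/\delta)$ substeps gives (1) for the SE potential. The leading term is unchanged, and the second term falls to $O(\varepsilon)$.
- For $\delta\le1/2$, this schedule is optimal on every graph, even if a subexponential additive term is allowed.
- With any $q\ge1$ substeps per round, the optimal regret has order $\|u\|\sqrt{(1+D/(\delta q))\,T\log(e+\|u\|T/\varepsilon)}$.
- A logarithmic schedule gives (1) for both potentials, with second term $2\varepsilon$.

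Section II discusses earlier work. Sections III and IV give the model and the algorithms. Section V states the results, Section VI presents the main tools, and Section VII concludes. The Appendix completes the proofs.

## II. Related Work

*Parameter-free learning.* We use coin-betting potentials [3], mixtures over learning rates [4], and the separation of scale from direction [5]. Errors proportional to the size of the prediction have been cancelled by modifying the potential or regularizer in [6], [7]. Comparator-adaptive bounds under delay appear in [6], [8]. Of these, van der Hoeven, Hadiji and van Erven [6] also treat compression. They study joint regret, with one active agent per round and purpose-built encoders.

*Decentralized online optimization.* DECO [2] is the uncompressed predecessor of [1]. On bounded domains, Wan et al. [9] obtain nearly optimal regret by spreading communication over blocks of rounds. We use their blocking device when $q$ is small. Relaying sums along a spanning tree is also an established technique [10].

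*Compressed decentralized online learning.* The gossip step of [1] builds on [11]. For a domain of known radius, the bounds of [12], [13] were recently improved by Yang et al. [14], who work with a prescribed gossip matrix of spectral gap $\mu$. These bounds are not comparator-adaptive. We borrow repeated compression of a residual from [15], unbiased rounding from [16], and the centered-clipping update from [17]. Our lower bounds combine erasure compressors [12], [15] with the rare-event argument of unconstrained learning [18].

| Method | Comparator-adaptive | Substeps in round $t$ | Expected regret |
|---|---|---|---|
| DECO-EF [1] | yes | linear in $t$ | $F_T^*+O((1+\varepsilon)\sqrt{NT})$ |
| Ascent-FTRL [14] | no (radius $R$) | $1$ | $O\big(R\sqrt{T\log N\log(1/\mu)/(\delta\sqrt\mu)}\big)$ |
| Theorem 1 (SE) | yes | $O((D+\log N)/\delta)$ | $F_T^*+O(\varepsilon)$ |
| Theorem 3 | yes | $1$ | $\varepsilon+O\big(\lVert u\rVert\sqrt{(D/\delta)T\log(e+\lVert u\rVert T/\varepsilon)}\big)$ |
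| Theorem 4 (KT, SE) | yes | $O((D+\log(t+2))/\delta)$ | $F_T^*+2\varepsilon$ |

## III. Setup

The graph is fixed, undirected and connected, with $N\ge2$ vertices and diameter $D$. The space $\mathcal H$ is real and separable, and $\mathbf e$ is a fixed unit vector.

Losses are convex and $1$-Lipschitz. The adversary chooses them, together with subgradients $g_{n,t}\in\partial\ell_{n,t}(x_{n,t})$, knowing the current predictions and all past randomness. Agent $n$ observes $c_{n,t}=-g_{n,t}$. A bar denotes an average over agents, and $\operatorname{clip}_r$ is the projection onto the centered ball of radius $r$.

Each round ends with some number of *substeps*. In a substep, every agent chooses one payload $v\in\mathcal H$. The agent and its neighbors then see one compressed message $m$.

**Definition 1 (Compressor).** A compressor has quality $\delta\in(0,1]$ if, conditionally on the past and the current payloads,
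$$\mathbf E\|m-v\|^2\le(1-\delta)\|v\|^2.$$

This is the assumption of [1], with $\delta=1-\alpha^{\rm stoch}$. Independence between agents is not required. Our lower bounds use the *erasure compressor*: independently in each substep, all payloads are delivered exactly with probability $\delta$, and otherwise all messages are $0$.

## IV. Algorithm

### A. High-Level Idea

A centralized potential is tight only when the average gradient has unit length along the betting direction. This forces all local gradients to agree, so each agent can infer the average without a message. When the gradients differ, the potential has slack. Our first algorithm, VoteBet, arranges that errors in the *size* of the bet arise only from rounds that create slack. Errors in its *direction* are cheaper, and a constant schedule controls them.

Our second algorithm, FilterBet, limits how far an agent's estimate can move in one step. A large error then requires many bad steps. This turns a first-moment tracking bound into an exponential-moment bound.

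### B. Coin-Betting Potentials and Predictions

The potentials of [1] are
$$
F_t^{\rm KT}(s)=\varepsilon\frac{2^t\,\Gamma(\frac{t+1+s}2)\Gamma(\frac{t+1-s}2)}{\pi\,t!},\qquad F_t^{\rm SE}(s)=\frac{\varepsilon}{\sqrt{t+1}}\exp\frac{s^2}{2(t+1)},
$$
with $F_T^*(\theta)=\sup_{0\le s\le T}\{\theta s-F_T(s)\}$.

The bet is $\operatorname{Bet}_{t+1}(S)=F_t(\|S\|)\beta_{t+1}(S)$. The fraction $\beta_{t+1}(S)$ equals $S/(t+1)$ for KT and $\tanh(\|S\|/(t+2))\,S/\|S\|$ for SE. Radial maps are $0$ at the origin. We use the known inequality ([3]; [1, Appendix])
$$
\langle c,\operatorname{Bet}_{t+1}(S)\rangle\ge F_{t+1}(\|S+c\|)-F_t(\|S\|)\qquad(\|S\|\le t,\ \|c\|\le1). \tag{2}
$$

### C. Communication Primitives

**Definition 2 (Tracker).** In call $k=0,1,\dots$ of a tracker, each agent supplies a vector of norm at most $1$ and receives an output $G_{n,k+1}$, with $G_{n,0}=0$. Let $S_k$ be the sum of the average inputs of the first $k$ calls. Let $\mathcal F_k$ be the history just before call $k$ communicates, including its inputs. The calls have *accuracies* $p_k$ if there are $\mathcal F_k$-measurable variables $V_{n,k}$ with $V_{n,0}=0$ and
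$$
\|G_{n,k}-S_k\|\le V_{n,k},\qquad \mathbf E[V_{n,k+1}\mid\mathcal F_k]\le p_k(V_{n,k}+1).
$$
We write $Q(p)$ for the number of substeps in a call of accuracy $p\le1/2$.

The gossip of DECO-EF is a tracker. The one-round Lyapunov recurrence in [1, Appendix] shows that $Q$ substeps give $\mathbf E[V_{k+1}\mid\mathcal F_k]\le(1-\gamma\mu/2)^Q(V_k+3\sqrt N)$, and $\gamma=\delta\mu/21$ is admissible there. Hence $Q(p)=O(\log(N/p)/(\delta\mu^2))$.

*Tree tracker.* Fix a breadth-first spanning tree. Each agent owns an up register and a down register, initially zero, and its neighbors keep copies. Each register has a target:

- The up register targets $1/N$ times the sum of the agent's inputs so far, plus its children's up registers.
- The down register targets the parent's down register. At the root, it targets the root's up register.

In one *stage*, every register $i$ computes its residual $e_i$, which is its target minus its value. For $\lceil3/\delta\rceil$ substeps, it sends $e_i$ minus the sum of its earlier messages in that stage. The total $m_i$ of these messages is then added to the register. Up and down registers use separate substeps. A call of accuracy $p$ has $5D+3+\lceil\log_2(1/p)\rceil$ stages and outputs the down registers.

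*Counting protocol.* This protocol averages votes $\xi_{n,t}\in\{-1,1\}$ exactly, after a random delay. By Definition 1, payload $0$ gives message $0$ almost surely, while payload $\mathbf e$ gives a nonzero message with probability at least $\delta$. Encode a bit by the two payloads $(\mathbf e,0)$ or $(0,\mathbf e)$, and idle with $(0,0)$. An attempt then delivers the correct bit with probability at least $\delta$, and otherwise delivers nothing.

Each agent has an up channel and a down channel. A *tick* consists of four substeps and allows one attempt per channel. Round $t$ creates job $t$, in which every channel must send $n_b=\lceil\log_2(N+1)\rceil$ bits:

- An up channel sends the number of $+1$ votes in its subtree, least significant bit first. Bit $i$ is available once all children have sent their bit $i$.
- A down channel repeats the bits of the parent's down channel or, at the root, of the root's up channel.

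Each channel works on the *newest* job it has not completed, and idles if the next bit is unavailable. Listeners count its successful attempts, so they know the job and position of every bit. A job is *finished* when all channels have completed it. At that point every agent knows $\bar\xi_t$.

### D. State and Update

*VoteBet.* Put $\kappa=1/500$, $p=\kappa^2/8$ and $\omega_t(\lambda)=(t+1)^{-1/8}(\cosh\lambda)^{-t}$. The votes define a radius through
$$
s_0=3,\qquad s_{t+1}=\max\Big\{3,\ s_t+\bar\xi_t+\frac{2J_t+\kappa}{s_t}\Big\},\qquad J_t=1-\bar\xi_t^{\,2}. \tag{3}
$$
Let $C_0$ be the absolute constant fixed in Appendix B. In round $t$, agent $n$ proceeds as follows.

1. Compute $s_{n,t}$ from (3), substituting its own vote for every past average it has not yet learned.
2. Set $z_{n,t}=\operatorname{clip}_1(2G_{n,t}/s_{n,t})$ and predict
$$x_{n,t}=C_0\varepsilon\Big(\int_0^1\omega_{t+1}(\lambda)\sinh\lambda\,\sinh(\lambda s_{n,t})\,\frac{d\lambda}{\sqrt\lambda}\Big)z_{n,t}.$$
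3. Observe $c_{n,t}$. Independently draw $\xi_{n,t}\in\{-1,1\}$ with mean $a_{n,t}=\langle c_{n,t},z_{n,t}\rangle$.
4. Call the tree tracker with accuracy $p/(2N)$ and input $\frac12\big(c_{n,t}+(\xi_{n,t}-a_{n,t})z_{n,t}\big)$.
5. Run the counting protocol for the number of ticks given by Lemma 3.

The input in step 4 has norm at most $1$, since $\|c-\langle c,z\rangle z\|\le\|c\|$ whenever $\|z\|\le1$.

*FilterBet.* Given any tracker, define
$$
Y_{n,-1}=Y_{n,0}=0,\qquad Y_{n,k+1}=\operatorname{clip}_{k+1}\big(Y_{n,k}+\operatorname{clip}_4(G_{n,k+1}-Y_{n,k})\big).
$$

The *block version* has $q$ substeps per round and uses blocks of $B=\lceil Q(2^{-31})/q\rceil$ rounds. Call $k$ has accuracy $2^{-31}$ and runs during block $k+1$. Its input is the agent's mean of $c_{n,t}$ over block $k$. Throughout block $k$, the agent predicts
$$
\frac\varepsilon B\int_0^1e^{-16\lambda^2(k+1)}\varphi_\lambda(Y_{n,k-1})\,d\lambda,\qquad \varphi_\lambda(Y)=\sinh\lambda\,\sinh(\lambda\|Y\|)\frac Y{\|Y\|}.
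$$

The *logarithmic version* makes call $t$ in round $t$, with input $c_{n,t}$ and accuracy $(2t+10)^{-12}$. It predicts $\big(1+\frac1{t+2}\big)\operatorname{Bet}_{t+1}(Y_{n,t})$.

### E. Operational Details

Neither algorithm uses $T$ or $u$. As in [1], the communication parameters depend on the graph and the compressor. The tree protocols need $N$, $D$, $\delta$ and the tree. FilterBet can instead run on the unmodified gossip of DECO-EF. All transmissions, including the bits of the counting protocol, pass through the compressor.

## V. Main Results

The upper bounds hold for every compressor of quality $\delta$, every adversary, every agent $n$, every $T\ge1$ and every $u\in\mathcal H$. The lower bounds apply to all algorithms with integrable predictions.

**Theorem 1 (Centralized bound with a constant schedule).** VoteBet uses $O((D+\log N)/\delta)$ substeps per round. For an absolute constant $C$,
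$$
\mathbf ER_{n,T}(u)\le(F_T^{\rm SE})^*(\|u\|)+C\varepsilon .
$$

The conjugate estimate of [1, Lemma 2] turns this into
$$
\mathbf ER_{n,T}(u)\le\|u\|\sqrt{(T+1)\log\big(1+(T+1)^2\|u\|^2/\varepsilon^2\big)}+C\varepsilon .
$$

**Theorem 2 (Optimality of the schedule).** Fix any connected graph and the erasure compressor with $\delta\le1/2$. Suppose an algorithm with $q$ substeps per round guarantees $\mathbf ER_{n,T}(u)\le(F_T^{\rm SE})^*(\|u\|)+C_T$ for all $n,T,u$ and all adversaries, where $C_T\le e^{o(T)}$. Then
$$q\ge\frac{D+\log N}{14\,\delta}.$$

**Theorem 3 (Every constant budget).** Let $q\ge1$ and $B_*=1+D/(\delta q)$.

(a) Block FilterBet satisfies
$$
\mathbf ER_{n,T}(u)\le\varepsilon+120\|u\|\sqrt{BT\log(e+\|u\|T/\varepsilon)} .
$$
The tree tracker gives $B=O(B_*)$. The gossip of DECO-EF gives $B=O(1+\log N/(\delta\mu^2q))$.

(b) Fix any connected graph, the erasure compressor and a horizon $T$. Suppose an algorithm with $q$ substeps per round guarantees $\mathbf ER_{n,T}(0)\le\varepsilon$ for all agents and adversaries. Let $\theta>0$ satisfy $12\le\Lambda\le T/B_*$, where $\Lambda=\log(\theta\sqrt{B_*T}/\varepsilon)$. Then for some agent and adversary,
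$$\mathbf ER_{n,T}(\theta\mathbf e)\ge\theta\sqrt{B_*T\Lambda}/400 .$$

For $\theta\ge\varepsilon$ in this range, the two bounds agree up to an absolute factor.

**Theorem 4 (Both potentials).** For either potential, logarithmic FilterBet satisfies
$$\mathbf ER_{n,T}(u)\le F_T^*(\|u\|)+2\varepsilon .$$
With the tree tracker, it uses $O((D+\log(t+2))/\delta)$ substeps in round $t$.

The lower bounds are stated for the worst agent. The remark in Appendix D extends them to $R_T^{\rm net}$ on paths, rings and two-dimensional tori.

## VI. Analysis

### A. Regret Decomposition

We follow [1], but keep the agents separate. For any reference point $y_t$, convexity and the Lipschitz property give
$$
\ell_{m,t}(x_{n,t})-\ell_{m,t}(u)\le\langle c_{m,t},u-y_t\rangle+\|x_{n,t}-y_t\|+2\|x_{m,t}-y_t\|.
$$
Averaging over $m$ and summing over $t$,
$$
R_{n,T}(u)\le\sum_{t<T}\big(\langle\bar c_t,u\rangle-\Gamma_t\big),\qquad \Gamma_t=\langle\bar c_t,y_t\rangle-\|x_{n,t}-y_t\|-\frac2N\sum_m\|x_{m,t}-y_t\|. \tag{4}
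$$
If the predictions and the reference are nonnegative mixtures over $\lambda$, then $\Gamma_t$ is at least the same mixture of the component gains $\Gamma_t^\lambda$. We may therefore treat each $\lambda$ separately.

### B. Charging Errors to the Potential

The adversary can correlate tracking errors with the potential. The next lemma charges each error to the potential at the time the error was introduced.

**Lemma 1 (Charging).** Let $U_k,w_k,\iota_k\ge0$ be adapted to $(\mathcal F_k)$, with $U_0=0$ and each $w_k,\iota_k$ bounded. Suppose $w_{k+1}\le Lw_k$, $\mathbf E[U_{k+1}\mid\mathcal F_k]\le\rho U_k+\iota_k$ and $L\rho\le1/2$. Then
$$\sum_{k\le K}\mathbf E\,w_kU_k\le2L\sum_{k<K}\mathbf E\,w_k\iota_k.$$

*Proof.* We have $\mathbf Ew_{k+1}U_{k+1}\le L\,\mathbf Ew_kU_{k+1}\le\frac12\mathbf Ew_kU_k+L\,\mathbf Ew_k\iota_k$. All terms are finite. Sum over $k<K$ and rearrange. ∎

### C. Compressed Tracking

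Three lemmas, proved in Appendix A, supply the required recurrences.

**Lemma 2 (Tree tracking).** The tree tracker satisfies Definition 2 with $Q(p)=O((D+\log(1/p))/\delta)$.

Call a job *split* if its votes are not unanimous. At the start of round $t$, let $j_t$ count the unfinished jobs from the oldest unfinished split job onward. Put $j_t=0$ if there is no unfinished split job.

**Lemma 3 (Counting).** Let $p=\kappa^2/8$ and $H_t=(2/p)^{j_t}\mathbf 1\{j_t>0\}$. With $O((D+\log N)/\delta)$ ticks per round,
$$\mathbf E[H_{t+1}\mid\mathcal F_t]\le p(H_t+J_t).$$

Here $\mathcal F_t$ includes the votes of round $t$. The new error is proportional to $J_t$, which also measures the slack in the potential.

**Lemma 4 (Filtering).** Let $b_k\equiv8$ or $b_k=2k+8$, and suppose $\pi_k:=2b_{k+1}^8p_k\le1/64$. Put $r_{n,k}=\|Y_{n,k}-S_k\|$ and $Z_{n,k}=b_k^{r_{n,k}}(1+V_{n,k})-1$. Then $Z_{n,0}=0$ and
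$$\mathbf E[Z_{n,k+1}\mid\mathcal F_k]\le Z_{n,k}/32+\pi_k.$$

### D. From Tracking to Regret

The proof of Theorem 1 has three steps. First, the radius $s_T$ dominates the norm of the expected gradient sum, up to $O(\log T)$ in expectation. Second, each component earns $\omega_T(\lambda)\cosh(\lambda s_T)-O(1)$ in expectation, where the factor $(T+1)^{-1/8}$ pays for direction errors. Third, the fourth-order gap between $\cosh\lambda$ and $e^{\lambda^2/2}$, together with the weight $\lambda^{-1/2}$, recovers both losses.

Theorems 3(a) and 4 combine Lemmas 1 and 4. In the lower bounds, the adversary repeats a random sign until a distant agent could have learned it.

## VII. Conclusion

For $\delta\le1/2$, a constant schedule of $\Theta((D+\log N)/\delta)$ substeps is necessary and sufficient for every agent to retain the centralized SE bound. A single substep per round costs a factor $\Theta(\sqrt{D/\delta})$ in regret.

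The results are theoretical, and we report no experiments. The absolute constant in Theorem 1 is extremely large, whereas Theorems 3 and 4 have explicit regret constants. We do not know whether a constant schedule can retain the exact KT conjugate.

## Appendix: Proof Details

Throughout, $0<\lambda\le1$. We use $\sinh\lambda\le1.2\lambda$, and $e^{\lambda r}-1\le\lambda(e^r-1)$ for $r\ge0$. The functions $\cosh x$ and $\sinh(x)/x$ increase on $(0,\infty)$ with logarithmic derivative at most $1$.

### A. Network Dynamics

*Proof of Lemma 2.* Applying Definition 1 repeatedly within a stage gives $\mathbf E\|e_i-m_i\|^2\le e^{-3}\|e_i\|^2$, conditionally on the start of the stage. Hence $\mathbf E\|e_i-m_i\|\le\frac14\|e_i\|$ and $\mathbf E\|m_i\|\le\frac54\|e_i\|$.

Fix $n$. Let $I$ consist of all up registers and the down registers on the path from the root to $n$. Say that $j$ *feeds* $i$ if $j$ appears in the target of $i$. Every feeder of a register in $I$ lies in $I$. Under this relation, $I$ is a tree directed toward the down register of $n$. The distance $h_i$ from $i$ to that register is at most $2D+1$.

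After $k$ calls, the residuals in $I$ sum to $S_k-G_{n,k}$ by telescoping. Set $V_{n,k}=\sum_{i\in I}\|e_i\|$. New inputs increase this sum by at most $1$.

A stage replaces $e_i$ by $e_i-m_i+\sum_{j\text{ feeds }i}m_j$. In conditional expectation, it therefore multiplies $\sum_{i\in I}5^{h_i}\|e_i\|$ by at most $\frac14+\frac15\cdot\frac54=\frac12$. After $M$ stages,
$$\mathbf E[V_{n,k+1}\mid\mathcal F_k]\le5^{2D+1}2^{-M}(V_{n,k}+1).$$
The prescribed $M$ makes the coefficient at most $p$. ∎

*Proof of Lemma 3.* Consider the newest unfinished job at the start of any tick in a round. A *task* is one bit of this job on one channel. It depends on the preceding bit of that channel and on the same bit of the channels that feed it. In each tick, every incomplete task whose dependencies are complete is attempted.

A dependency chain has at most $L=2D+1+n_b$ tasks. There are at most $N^22^L$ maximal chains, since each is specified by two leaves and an interleaving of bit steps with channel steps.

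Suppose the job is unfinished after $k$ further ticks of the round. Start from an incomplete task and follow incomplete dependencies to a task attempted in tick $k$. That task was incomplete at the start of tick $k-1$, so the argument can be repeated backward. Thus some maximal chain has a task attempted in each of the $k$ ticks.

On a fixed chain, at most one task is attempted per tick, and at most $L$ attempts succeed. The process
$$\mathbf 1\{\text{an attempt in each of ticks }1,\dots,i\}\;2^{-\#\text{successes}}\,(1-\delta/2)^{-i}$$
is a supermartingale. So the job remains unfinished with conditional probability at most $N^24^Le^{-\delta k/2}$.

Let $\pi=p^2/(4N)$ and $k=\lceil(2/\delta)\log(2N^24^L/\pi)\rceil$, and use $2k$ ticks per round. Apply the estimate to each half of the round. With conditional probability at least $1-\pi$, the two newest unfinished jobs are finished in this round (or the only one, if there is just one).

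Put $A=2/p$. We always have $j_{t+1}\le j_t+1$.

- If $j_t>0$, then $j_{t+1}\le j_t-1$ on the good event. Hence $\mathbf E[H_{t+1}\mid\mathcal F_t]\le(A^{-1}+\pi A)H_t\le pH_t$.
- If $j_t=0$, then $H_{t+1}=0$ unless job $t$ is split and stays unfinished. A split job has $J_t\ge4(N-1)/N^2\ge1/N$. Hence $\mathbf E[H_{t+1}\mid\mathcal F_t]\le\pi ANJ_t\le pJ_t$. ∎

*Proof of Lemma 4.* Drop the index $n$. Let $\Pi$ be the projection onto the ball of radius $4$ around $Y_k$. Then
$$\|\Pi G_{k+1}-\Pi S_{k+1}\|\le\min\{V_{k+1},8\},\qquad\|\Pi S_{k+1}-S_{k+1}\|\le(r_k-3)_+.$$
The outer clipping is nonexpansive and fixes $S_{k+1}$. Therefore
$$r_{k+1}\le(r_k-3)_++\min\{V_{k+1},8\}.$$

Write $b=b_{k+1}$. Since $r_k\le2k$, we have $(b/b_k)^{r_k}\le e^2\le b$. Treating $r_k<3$ and $r_k\ge3$ separately gives
$$b^{(r_k-3)_+}\le1+b^{-2}(b_k^{r_k}-1)\le b_k^{r_k}.$$
Also $b^{\min\{V,8\}}(1+V)\le1+2b^8V$ for $V\ge0$. This follows from convexity on $[0,8]$ and is immediate for $V\ge8$. Consequently,
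$$
\mathbf E[1+Z_{k+1}\mid\mathcal F_k]\le b^{(r_k-3)_+}\big(1+\pi_k(1+V_k)\big)\le1+b^{-2}Z_k+\pi_k(1+Z_k).
$$
Finally, $b^{-2}+\pi_k\le1/32$. ∎

### B. Proof of Theorem 1

Lemmas 2 and 3 give the number of substeps. Define
$$
X_t=\sum_{r<t}\frac1N\sum_n\big(c_{n,r}+(\xi_{n,r}-a_{n,r})z_{n,r}\big),\qquad z_t=\operatorname{clip}_1(X_t/s_t),\qquad\Delta_t=\max_n\|z_{n,t}-z_t\|.
$$
Thus $X_t$ is twice the sum that the tracker estimates. The votes are unbiased, so $\mathbf EX_T=\mathbf E\sum_{t<T}\bar c_t$. In particular, $m:=\|\mathbf EX_T\|\le T$.

The update (3) is $1$-Lipschitz in $s_t\ge3$, and changing $\bar\xi_t$ changes its value by at most $3$. An agent's substitution is correct in every unanimous round, so at most $j_t$ substitutions are wrong. Hence
$$|s_{n,t}-s_t|\le3j_t\le e^{3j_t}-1\le H_t. \tag{5}$$
Note also that $s_t-1\le s_{t+1}\le s_t+2$.

Since $\operatorname{clip}_1(X/s)=X/\max\{s,\|X\|\}$, replacing $s$ by $s'$ moves this vector by at most $|s'-s|/s$. With $U_t=2\sum_nV_{n,t}+H_t$, we obtain
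$$
\Delta_t\le\min\{2,U_t/s_t\},\qquad\mathbf E[U_{t+1}\mid\mathcal F_t]\le p(U_t+2). \tag{6}
$$
In particular, $\mathbf EU_t\le1$. Below we omit the index $t$ where possible.

**Step 1: the radius dominates the gradient sum.** We claim that
$$m\le\mathbf Es_T+\kappa^{-1}\log(2T+1). \tag{7}$$
Let $d_t=(\|X_t\|-s_t)_+=\|X_t-s_tz_t\|$. Put $\zeta=\langle\bar c,z\rangle$, $c^\perp=\bar c-\zeta z$ and $\sigma=s+\bar\xi\ge2$. Replacing each $z_{n,t}$ by $z$ changes the increment of $X$ by at most $3\Delta$. Therefore
$$\|X_{t+1}\|\le d_t+\|\sigma z+c^\perp\|+3\Delta.$$
Because $2\zeta\le\sigma$,
$$
\|\sigma z+c^\perp\|^2=\sigma^2\|z\|^2+2\sigma\zeta(1-\|z\|^2)+\|c^\perp\|^2\le\sigma^2+\|c^\perp\|^2.
$$
Since $|\zeta-\bar a|\le\Delta$, we have $\|c^\perp\|^2\le1-\zeta^2\le1-\bar a^2+2\Delta$. Using $2\sigma\ge s\ge3$,
$$\|\sigma z+c^\perp\|\le\sigma+(1-\bar a^2)/s+\Delta.$$
Comparison with (3) now gives
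$$
d_{t+1}\le\Big(d_t+\frac{\eta-\kappa}s+4\Delta\Big)_+,\qquad\eta=1-\bar a^2-2J. \tag{8}
$$

Condition on the history just before the votes of round $t$. Independence of the votes and $N\ge2$ give
$$
\mathbf EJ=1-\bar a^2-N^{-2}\sum_n(1-a_n^2)\ge(1-\bar a^2)/2.
$$
So $\eta$ has nonpositive conditional mean and lies in an interval of length $2$. By Hoeffding's lemma, the conditional mean of $e^{\kappa(\eta-\kappa)/s}$ is at most
$$e^{\kappa^2/(2s^2)-\kappa^2/s}\le e^{-\kappa^2/(2s)}=e^{-4p/s}.$$

Let $v=U_t/s_t$ and $\Psi_t=e^{\kappa d_t}(1+v)$. By (8) and $s_{t+1}\ge s/2$,
$$
\Psi_{t+1}\le1+U_{t+1}+e^{\kappa d_t}\,e^{\kappa(\eta-\kappa)/s}\,e^{4\kappa\Delta}\,(1+2U_{t+1}/s).
$$
By (6), the last factor has $\mathcal F_t$-conditional mean at most $(1+2pv)e^{4p/s}$. Moreover,
$$e^{4\kappa\Delta}(1+2pv)\le\big(1+\tfrac14\min\{2,v\}\big)(1+2pv)\le1+v.$$
Averaging first over the communication and then over the votes yields $\mathbf E\Psi_{t+1}\le2+\mathbf E\Psi_t$. As $\Psi_0=1$, we get $\mathbf Ee^{\kappa d_T}\le2T+1$. Jensen's inequality and $m\le\mathbf Es_T+\mathbf Ed_T$ prove (7).

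**Step 2: the gain of one component.** Fix $\lambda$ and define
$$
M_t=\omega_t\cosh(\lambda s_t),\qquad w_t=\omega_{t+1}\cosh(\lambda s_t),
$$
$$
h_t=\omega_{t+1}\sinh\lambda\,\sinh(\lambda s_t),\qquad\nu_t=\omega_{t+1}\lambda\sinh(\lambda s_t)/s_t.
$$
The reference is $h_tz_t$. Agent $n$'s component is $h_{n,t}z_{n,t}$, where $h_{n,t}$ uses $s_{n,t}$ in place of $s_t$. We claim that, for an absolute constant $C_1$,
$$\mathbf E\sum_{t<T}\Gamma_t^\lambda\ge\mathbf EM_T-C_1. \tag{9}$$

By (5),
$$|h_{n,t}-h_t|\le w\sinh\lambda\,(e^{3\lambda j_t}-1)\le1.2\lambda^2wH.$$
By (6), $h\Delta\le1.2\nu U$. Substituting into (4) and using $\zeta\ge\bar a-\Delta$,
$$
\Gamma_t^\lambda\ge h\bar a-5\nu U-4\lambda^2wH,\qquad\text{and}\qquad\mathbf E\,h\bar a=\mathbf E\,h\bar\xi. \tag{10}
$$

Next we bound the growth of $M_t$. On $[-1,1]$, the function $\xi\mapsto\cosh(\lambda(s+\xi))$ has second derivative at least $\frac13\lambda^2\cosh(\lambda s)$. Comparing it with its chord gives
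$$
\omega_{t+1}\cosh(\lambda(s+\bar\xi))\le w\cosh\lambda+h\bar\xi-\lambda^2wJ/6.
$$
The increment $(2J+\kappa)/s$ in (3) is at most $1$, and $\sinh(\lambda(s+2))\le\frac53e^2\sinh(\lambda s)\le13\sinh(\lambda s)$. This increment therefore adds at most $13(2J+\kappa)\nu$ to $M_{t+1}$. The maximum with $3$ adds at most $\omega_{t+1}(\cosh3\lambda-1)\le10\lambda^2\omega_{t+1}$. On the other hand,
$$M_t=\Big(\frac{t+2}{t+1}\Big)^{1/8}w\cosh\lambda\ge w\cosh\lambda+\frac w{8(t+2)}.$$
Together these estimates give
$$
h\bar\xi\ge M_{t+1}-M_t+\frac w{8(t+2)}+\frac{\lambda^2wJ}6-13(2J+\kappa)\nu-10\lambda^2\omega_{t+1}. \tag{11}
$$

Both $w_t$ and $\nu_t$ grow by a factor of at most $e^2<8$ per round. Lemma 1, applied with (6) and with Lemma 3, gives
$$
\sum_{t<T}\mathbf E\,\nu U\le32p\sum_{t<T}\mathbf E\,\nu,\qquad\sum_{t<T}\mathbf E\,wH\le16p\sum_{t<T}\mathbf E\,wJ.
$$
Combine these with (10) and (11). Since $160p\le\kappa$ and $64p\le1/12$,
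$$
\mathbf E\sum_{t<T}\Gamma_t^\lambda\ge\mathbf EM_T-M_0+\mathbf E\sum_{t<T}\Big[J\Big(\frac{\lambda^2w}{12}-26\nu\Big)+\Big(\frac w{8(t+2)}-14\kappa\nu\Big)-10\lambda^2\omega_{t+1}\Big].
$$
Now use $\nu\le\min\{\lambda^2,\lambda/s\}\,w$.

- The first parenthesis is nonnegative if $\lambda s\ge312$. Otherwise it is at least $-26\cosh(312)\lambda^2\omega_{t+1}$.
- The second is nonnegative if $s\ge\lambda(t+2)/4$, because $56\kappa\le1/8$. Otherwise it is at least $-\lambda^2\omega_{t+1}e^{\lambda^2(t+2)/4}$.

Since $\log\cosh\lambda\ge\lambda^2/3$,
$$
\sum_{t\ge0}\lambda^2\omega_{t+1}e^{\lambda^2(t+2)/4}\le e^{1/4}\lambda^2\sum_{t\ge0}e^{-\lambda^2(t+1)/12}\le12e^{1/4}.
$$
The negative contributions thus sum to at most an absolute constant. As $M_0\le\cosh3$, this proves (9).

**Step 3: recovering the SE potential.** Put $y=\lambda(T+1)^{1/4}$. We use
$$\log\cosh\lambda\le\frac{\lambda^2}2-\frac{\lambda^4}{12}+\frac{\lambda^6}{45}\le\frac{\lambda^2}2-\frac{\lambda^4}{20},\qquad\log(2T+1)\le2(T+1)^{1/4}.$$
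Jensen's inequality and (7) give, for $T\ge1$,
$$
\lambda^{-1/2}\,\mathbf EM_T\ge\tfrac12\lambda^{-1/2}\omega_Te^{\lambda\mathbf Es_T}\ge\tfrac12\,y^{-1/2}e^{y^4/40-1000y}\;e^{\lambda m-\lambda^2(T+1)/2}.
$$
The number $c_0=\inf_{y>0}y^{-1/2}e^{y^4/40-1000y}$ is positive. Set $C_0=4/c_0$.

The last exponent is maximized at $\lambda_*=m/(T+1)\in[0,1]$. The points of $[0,1]$ within distance $(T+1)^{-1/2}$ of $\lambda_*$ form an interval of length at least $(T+1)^{-1/2}$. Integrating over it,
$$
C_0\varepsilon\int_0^1\mathbf EM_T\,\frac{d\lambda}{\sqrt\lambda}\ge2e^{-1/2}F_T^{\rm SE}(m)\ge F_T^{\rm SE}(m).
$$
By (4) and (9),
$$\mathbf ER_{n,T}(u)\le\|u\|m-F_T^{\rm SE}(m)+2C_0C_1\varepsilon.$$
Since $0\le m\le T$, the theorem follows. ∎

### C. Proofs of Theorems 3(a) and 4

*Proof of Theorem 3(a).* Write $\theta=\|u\|$ and $\Lambda=\log(e+\theta T/\varepsilon)$. If $T<B$, all predictions are zero and the regret is at most $\theta T\le\theta\sqrt{BT}$. Otherwise, complete the last block with zero losses. There are then $K=\lceil T/B\rceil$ blocks, and $BK\le2T$.

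We need two properties of $\varphi_\lambda$. For $\|c\|\le1$,
$$
\cosh(\lambda\|S+c\|)\le\cosh\lambda\,\cosh(\lambda\|S\|)+\langle c,\varphi_\lambda(S)\rangle, \tag{12}
$$
$$
\|\varphi_\lambda(Y)-\varphi_\lambda(S)\|\le\sinh\lambda\,\cosh(\lambda\|S\|)\,\big(e^{\lambda\|Y-S\|}-1\big). \tag{13}
$$
Inequality (12) is clear if $S=0$. Otherwise put $\zeta=\langle c,S\rangle/\|S\|$, and apply the increasing convex function $\cosh(\lambda\sqrt{\cdot})$ to
$$\|S+c\|^2\le\tfrac{1+\zeta}2(\|S\|+1)^2+\tfrac{1-\zeta}2(\|S\|-1)^2.$$
For (13), the derivative of $\varphi_\lambda$ at $X$ has norm at most $\lambda\sinh\lambda\cosh(\lambda\|X\|)$. Integrate it from $S$ to $Y$.

Fix $\lambda$. Put $M_k=e^{-16\lambda^2k}\cosh(\lambda\|S_k\|)$ and $w_k=e^{-16\lambda^2}M_k$, and take the reference $y_k=e^{-16\lambda^2(k+1)}\varphi_\lambda(S_k)$. By (12) and $e^{16\lambda^2}-\cosh\lambda\ge15\lambda^2$,
$$\langle S_{k+1}-S_k,y_k\rangle\ge M_{k+1}-M_k+15\lambda^2w_k.$$

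Apply Lemma 4 with $b_k\equiv8$, so that $\pi_k=1/64$, and set $r_{n,-1}=Z_{n,-1}=0$. We have $\|Y_{n,k-1}-S_k\|\le r_{n,k-1}+1$. By (13), agent $n$'s component is within $4\lambda^2w_k(1+Z_{n,k-1})$ of $y_k$. Since $w_{k+1}\le ew_k$, Lemma 1 gives
$$\sum_{k<K}\mathbf Ew_kZ_{n,k-1}\le\frac{2e^2}{64}\sum_{k<K}\mathbf Ew_k\le\frac14\sum_{k<K}\mathbf Ew_k.$$
The disagreement terms in (4) thus have expected total at most $15\lambda^2\sum_{k<K}\mathbf Ew_k$, which the slack cancels. Integrating over $\lambda$,
$$
\mathbf ER_{n,T}(u)\le\varepsilon+\sup_{0\le s\le K}\{B\theta s-\varepsilon\Phi(s)\},\qquad\Phi(s)=\int_0^1e^{-16\lambda^2K}\cosh(\lambda s)\,d\lambda.
$$

Suppose $84\sqrt{K\Lambda}\le s\le K$. Then $\lambda_0=\sqrt{\Lambda/K}\le1$ and $\lambda_0s/4\ge21\Lambda$. Integrate over $[\lambda_0/2,\lambda_0]$ and use $e^{\lambda_0s/4}\ge\lambda_0s/4$:
$$
\Phi(s)\ge\frac{\lambda_0}4e^{\lambda_0s/2-16\Lambda}\ge\frac{\lambda_0^2s}{16}e^{5\Lambda}\ge\frac s{16K}\cdot\frac{32\theta T}\varepsilon\ge\frac{B\theta s}\varepsilon.
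$$
So the supremum is at most $84B\theta\sqrt{K\Lambda}\le120\theta\sqrt{BT\Lambda}$. ∎

*Proof of Theorem 4.* Take $b_t=2t+8$. On $[0,t]$, both potentials satisfy $0\le(\log F_t)'\le\log b_t$. For SE the derivative is at most $1$. For KT, monotonicity and the recurrence of the digamma function bound it by $\sum_{j<t}(2j+1)^{-1}\le\log(2t+8)$.

On the ball of radius $t$, the map $\beta_{t+1}$ is $1$-Lipschitz and has norm at most $1$. With $f_t=F_t(\|S_t\|)$, it follows that
$$
\|\operatorname{Bet}_{t+1}(Y_{n,t})-\operatorname{Bet}_{t+1}(S_t)\|\le f_t\big(b_t^{r_{n,t}}-1+r_{n,t}\big)\le2f_tZ_{n,t}.
$$

Let $m_t=1+1/(t+1)$ and $y_t=m_{t+1}\operatorname{Bet}_{t+1}(S_t)$. Inequality (2) gives $f_{t+1}\le2f_t$ and
$$\langle\bar c_t,y_t\rangle\ge m_{t+1}f_{t+1}-m_tf_t+\frac{f_t}{(t+1)(t+2)}.$$
The chosen accuracies give $\pi_t=2(2t+10)^{-4}\le1/(64(t+1)(t+2))$. By Lemmas 4 and 1, the expected disagreement terms in (4) total at most $48\sum_{t<T}\pi_t\mathbf Ef_t$, which the slack covers. Therefore
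$$\mathbf ER_{n,T}(u)\le2\varepsilon+\mathbf E\big[\|u\|\|S_T\|-F_T(\|S_T\|)\big]\le2\varepsilon+F_T^*(\|u\|).\qquad∎$$

### D. Lower Bounds

Fix an agent $n$ and a set $A$ of $aN$ agents, all at distance at least $d\ge1$ from $n$. Divide time into phases. A phase ends with the round that contains its $d$-th unerased substep. The phase lengths $L_i$ are independent copies of $\lceil\Xi/q\rceil$, where $\Xi$ is a sum of $d$ independent geometric variables of mean $1/\delta$. Let $\bar L=\mathbf EL_1$.

Each $\sigma\in\{-1,1\}^K$ defines an adversary. In phase $i\le K$, the agents of $A$ have loss $-\sigma_i\langle\mathbf e,x\rangle$. All other losses are zero. Let $l_i$ be the expected number of rounds $t<T$ in phase $i$. Then
$$\mathbf ER_{n,T}(\theta\mathbf e)=\theta a\sum_{i\le K}l_i\sigma_i-W(\sigma),$$
where $W(\sigma)$ is agent $n$'s expected total gain.

Information about $\sigma_i$ travels at most one edge per unerased substep. So, for fixed compressor and algorithm randomness, agent $n$'s predictions in phase $i$ do not depend on $\sigma_i$. It follows that $W(\sigma)$ has mean zero for uniform $\sigma$.

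Put $\Sigma=\sum_i\sigma_i$ and
$$\tau=\frac1K\sum_{i\le K}l_i=\frac1K\,\mathbf E\min\{T,L_1+\dots+L_K\}.$$
By symmetry, $\mathbf E[\sum_il_i\sigma_i\mid\Sigma]=\tau\Sigma$. Suppose $\mathbf ER_{n,T}(\theta\mathbf e)\le\psi(\theta)$ for all these adversaries and all $\theta\in\mathbb R$. Then $\mathbf E[W\mid\Sigma]\ge\theta a\tau\Sigma-\psi(\theta)$ for every $\theta$, and hence
$$\mathbf E\sup_\theta\{\theta a\tau\Sigma-\psi(\theta)\}\le0. \tag{14}$$

We use two choices of $A$.

- *Near choice.* Take all agents other than $n$, with $d=1$. Then $a=1-1/N$ and $\bar L=1/(1-(1-\delta)^q)$.
- *Far choice.* Every agent is at distance at least $D/2$ from one of the two ends of a diameter. So one end $n$ admits $d=\lceil D/2\rceil$ and $a\ge1/2$. Then $\bar L\ge\max\{1,D/(2\delta q)\}$.

*Proof of Theorem 2.* Take $\psi(\theta)=(F_T^{\rm SE})^*(|\theta|)+C_T$. We have $a\tau|\Sigma|\le T$, and $F_T^{\rm SE}$ is convex and increasing on $[0,T]$. Choosing $\theta=(F_T^{\rm SE})'(a\tau\Sigma)$ in (14) gives
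$$\mathbf EF_T^{\rm SE}(a\tau|\Sigma|)\le C_T.$$

Let $K=\lfloor T/\bar L\rfloor$ and $T\to\infty$. The law of large numbers gives $\tau\to\bar L$. For fixed small $\beta>0$, Stirling's formula gives $\Pr(\Sigma\ge\beta K)\ge\exp(-K(\beta^2/2+O(\beta^4))-o(K))$. Thus
$$C_T\ge\exp\Big(K\big[(a^2\bar L-1)\beta^2/2-O(\beta^4)\big]-o(K)\Big).$$
Since $C_T\le e^{o(T)}$, we must have $a^2\bar L\le1$.

The far choice now gives $D\le8\delta q$. The near choice gives
$$(1-\delta)^q\le(2N-1)/N^2\le N^{-1/3}.$$
For $\delta\le1/2$ we have $1-\delta\ge e^{-2\delta}$, so $\log N\le6\delta q$. Adding the two bounds proves the theorem. ∎

*Proof of Theorem 3(b).* Use the far choice, and let $\psi(\theta)$ be the largest expected regret over the adversaries above. Take $K=\lfloor T/(3B_*)\rfloor\ge T/(6B_*)$.

We have $\bar L\ge B_*/3$, and Minkowski's inequality gives $\mathbf EL_1^2\le2B_*^2$. From $\min\{T,x\}\ge x-x^2/(4T)$,
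$$\tau\ge\bar L-KB_*^2/(2T)\ge B_*/6.$$

Let $j=\lfloor\Lambda/6\rfloor$, so that $\Lambda/9\le j\le K$. Split the signs into $j$ groups, each of size at least $K/(2j)$. By symmetry and the Paley–Zygmund inequality, a group's sum is at least half the square root of its size with probability at least $3/32>e^{-3}$. Hence
$$\Pr\big(\Sigma\ge\sqrt{jK/8}\big)\ge e^{-3j}.$$

In (14), use the given $\theta$ on this event and $0$ elsewhere. Since $\psi(0)\le\varepsilon$,
$$
\psi(\theta)\ge\theta a\tau\sqrt{jK/8}-\varepsilon e^{3j}\ge\theta\sqrt{B_*T}\Big(\frac{\sqrt j}{84}-e^{-\Lambda/2}\Big)\ge\frac{\theta\sqrt{B_*T\Lambda}}{400}.\qquad∎
$$

**Remark (Network regret).** Suppose two sets $A,A'$ each contain at least $a_0N$ agents and are at distance at least $a_0D$. Write $v_m=\langle\mathbf e,x_{m,t}\rangle$, and let $[v_m,\theta]$ be the interval between $v_m$ and $\theta$. In phase $i\le K$, give agent $m$ the loss
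$$-\tfrac{a_0}4\sigma_i\mathbf 1\{m\in A\}\langle\mathbf e,x\rangle+\tfrac12\operatorname{dist}\big(\langle\mathbf e,x\rangle,[v_m,\theta]\big).$$
Reveal the gradient of the first term. It is a valid subgradient, and the run does not depend on $\theta$.

We have $\operatorname{dist}(v_n,[v_m,\theta])+\operatorname{dist}(v_m,[v_n,\theta])=|v_n-v_m|$. So the second term adds $\frac1{4N^2}\sum_{n,m}|v_n-v_m|$ to the network regret against $\theta\mathbf e$. This is at least $\frac{a_0}4|\bar v-\bar v_{A'}|$, where $\bar v_{A'}$ is the average over $A'$.

Hence $R_T^{\rm net}$ dominates the regret of $\bar v_{A'}$ on the linear terms. Inequality (14) then holds with $a=a_0|A|/(4N)$ and $d=\lceil a_0D\rceil$. The bound $q=\Omega(D/\delta)$ and Theorem 3(b) follow for $R_T^{\rm net}$, with the numerical constants now depending on $a_0$. Paths, rings and two-dimensional tori admit an absolute $a_0$ and satisfy $\log N=O(D)$.
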